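# SQP and SQCQP type methods for convex programs that may have no KKT pair: tight complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper considers convex programs with Lipschitz continuous Hessians that need not be feasible or have Lagrange multipliers. The goal is a point whose KKT residual vector is within $\rho$ of the least possible one. Assuming that a point of least constraint violation lies within a known distance, we determine the dimension-free number of second-order evaluations required. It is $\Theta(\rho^{-4/7})$ if the closest feasible problem has a KKT pair within a known distance, against $\Theta(\rho^{-2/7})$ if the program is also feasible. With no bound on the multipliers, but with a known lower bound for the objective on the nearly feasible set, it is $\Theta(\rho^{-4/7})$ if that set lies in a known ball and $\Theta(\rho^{-8/7})$ in general. The upper bounds are attained by a two-phase accelerated SQCQP type method, and the lower bounds hold for randomized algorithms. In the first setting, the non-averaged iterates of the regularized SQP and SQCQP methods of Alves, Monteiro and Svaiter need $\Theta(\rho^{-6})$ iterations in the worst case.

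2020 Mathematics Subject Classification: 90C25, 90C55, 90C60, 47H05.

Key words: convex programming, infeasibility, least constraint violation, complexity, lower bounds, SQP, SQCQP.

## 1 Introduction

Our subject is the cost of solving the convex program

$$\min\{f_0(x): g(x)\le 0\},\qquad g=(f_1,\dots,f_m), \tag{1}$$

when it is not known to have a Karush–Kuhn–Tucker (KKT) pair. Throughout, each $f_i:\mathbb R^n\to\mathbb R$ is convex with an $L_i$-Lipschitz Hessian. We write $L_g=(L_1,\dots,L_m)$ and fix $L>0$ with $\|L_g\|\le L$.

The KKT conditions read $0\in T(z)$, where $z=(x,y)$ and the maximal monotone operator $T$ is defined by

$$(p,q)\in T(x,y)\iff p=\nabla f_0(x)+\nabla g(x)y,\quad y\ge0,\quad g(x)+q\le0,\quad \langle y,g(x)+q\rangle=0. \tag{2}$$

Assuming that $T$ has a zero, Alves, Monteiro and Svaiter [1] showed that their regularized extragradient methods, re-SQP and re-SQCQP, find $v\in T(z)$ with $\|v\|\le\rho$ in $\mathcal O(1/\rho)$ iterations. Their stepsize rule contains the term $\langle L_g,y^+\rangle$, since the Hessian of the Lagrangian varies faster as the multipliers grow. A zero of $T$ keeps this term bounded, whereas on an infeasible program the multipliers diverge. We ask what the methods compute in that case, and how much of the resulting slowdown is unavoidable for any method.

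The closure of the range of $T$ is convex [15, Theorem 12.41], so it has a unique element $v^*$ of least norm. We call $(z,v)$ a *$\rho$-solution* if

$$v\in T(z),\qquad \|v-v^*\|\le\rho .$$

When $v^*=0$, this is the notion of $(\rho,0)$-saddle point in [1]. An *evaluation* returns the values, gradients and Hessians of all the $f_i$ at one point.

Fix a starting point $x_0$ and numbers $\rho>0$, $V\ge0$ and $0<D\le R\le Y$, all known to the algorithm along with $L_0$ and $L$. We use the following assumptions.

**P.1)** The function $\|g(\cdot)^+\|$ has a minimizer $\hat x$ with $\|\hat x-x_0\|\le D$, and $s^*:=g(\hat x)^+$ satisfies $\|s^*\|\le V$.

**P.2)** $f_0\ge f_0(\hat x)-\rho Y$ on the nearly feasible set $X_\rho:=\{x:\|(g(x)-s^*)^+\|\le\rho\}$.

**P.3)** Either $R=Y$, or $X_\rho$ lies in the ball $B(x_0,R)$.

The *closest feasible problem* is $\min\{f_0(x):g(x)\le s^*\}$. Our main result (Theorems 4.1 and 5.2) is that, under P.1–P.3 and uniformly in $n$ and $m$, the number of evaluations needed for a $\rho$-solution lies between $cQ^{2/7}-1$ and $C(1+Q^{2/7})$. Here $c,C>0$ are absolute constants and

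$$Q:=Q_1+Q_2,\qquad Q_1:=\frac{(L_0+LY)R^2}{\rho},\qquad Q_2:=\frac{LVD^3}{\rho^2}. \tag{3}$$

For fixed classes of programs satisfying P.1, this gives the following orders as $\rho\to0$ (Corollary 5.3).

| Additional information | $V=0$ | $V>0$ |
|---|---|---|
| (a) the closest feasible problem has a KKT pair within $D$ of $(x_0,0)$ | $\rho^{-2/7}$ | $\rho^{-4/7}$ |
| (b) $f_0\ge f_0(\hat x)-\Delta$ on $X_1$, and $X_1\subset B(x_0,D)$ | $\rho^{-4/7}$ | $\rho^{-4/7}$ |
| (c) $f_0\ge f_0(\hat x)-\Delta$ on $X_1$ | $\rho^{-8/7}$ | $\rho^{-8/7}$ |

In row (a), infeasibility doubles the exponent. The exponent $4/7$ persists if only the optimal value of the closest feasible problem is wanted. Unboundedness is much cheaper: if $v^*$ is attained within distance $D$, it adds at most a logarithmic term (Theorem 4.2). The methods of [1] do reach $\rho$-solutions in row (a), but their worst-case pointwise complexity becomes $\Theta(\rho^{-6})$ (Theorem 2.2).

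The closest earlier work concerns augmented Lagrangian methods. Their convergence to the closest feasible problem was studied by Chiche and Gilbert [7] for quadratic programs, and by Dai and Zhang [8] and Andrews, Carpentier and Taylor [2] for convex programs. The rates in those papers count outer iterations, each of which minimizes an augmented Lagrangian. Birgin et al. [4] bound the evaluations needed for unscaled approximate KKT points of nonconvex programs. First-order complexity bounds for simple bilevel problems, with tolerances on function values, appear in [17]. We know of no earlier evaluation bounds for approximating $v^*\neq0$ in (1), nor of tight ones in rows (b) and (c).

Two known results might suggest a better exponent than $4/7$. Park and Ryu [14] approximate an attained least displacement vector of a nonexpansive map at the same rate as in the consistent case. Monotone variational inequalities with Lipschitz Jacobian on compact sets can be solved with $\mathcal O(\rho^{-2/5})$ evaluations [18]. Our lower bound shows that neither conclusion carries over to (1).

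The exponent $2/7$ is familiar from unconstrained minimization [3, 6, 11, 12], and our inner scheme adapts that theory. It combines the acceleration of [12], the damping of [6], prescribed weights as in [11], and componentwise Taylor models as in [1, 9]. Regularizing and restarting to obtain small gradients follows [13], and a preliminary feasibility phase is used in [4]. The effect of replacing a distance bound by a function value bound, which underlies row (c), appears for unconstrained problems in [5].

*Organization of the paper.* Section 2 describes $v^*$ and analyzes the methods of [1] on infeasible programs. Section 3 gives an accelerated scheme for penalty functions, which Section 4 applies to (1). Section 5 proves the lower bounds, using functions constructed in the Appendix.

## 2 The least KKT residual and the methods of [1]

The first subsection relates $v^*$ to the least constraint violation. The second shows that re-SQP and re-SQCQP approximate $v^*$, though slowly.

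*Notation.* Norms are Euclidean, $s^+$ is the componentwise positive part, and $z_0=(x_0,0)$. If $f$ has an $M$-Lipschitz Hessian and $f_{\bar x}$ is its second-order Taylor polynomial at $\bar x$, then

$$|f(x)-f_{\bar x}(x)|\le\tfrac M6\|x-\bar x\|^3,\qquad \|\nabla f(x)-\nabla f_{\bar x}(x)\|\le\tfrac M2\|x-\bar x\|^2. \tag{4}$$

The Taylor polynomial $g_{\bar x}$ is taken componentwise.

### 2.1 The least constraint violation

**Lemma 2.1.** *The following statements hold.*

*(a) Let $\hat x$ minimize $\|g(\cdot)^+\|$. Then $s^*=g(\hat x)^+$ does not depend on the choice of $\hat x$, and*

$$\|g(x)^+-s^*\|^2\le\|g(x)^+\|^2-\|s^*\|^2\qquad\forall x. \tag{5}$$

*If $(0,-s^*)$ is in the closure of the range of $T$, then it equals $v^*$.*

*(b) Suppose that $v^*=(p^*,q^*)\in T(z^*)$ for some $z^*=(x^*,y^*)$. Then $v^*\in T(z^*-\tau v^*)$ for all $\tau\ge0$. Moreover, $x^*$ minimizes $\|g(\cdot)^+\|$ and $q^*=-s^*$.*

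*Proof.* (a) The set $S=\{s:g(x)\le s\text{ for some }x\}$ is convex. Since $g(x)\le s$ implies $\|g(x)^+\|\le\|s\|$, the vector $s^*$ is the projection of $0$ onto $S$. This gives uniqueness and (5). By (2), every $(p,q)$ in the range of $T$ has $-q\in S$ and hence norm at least $\|s^*\|$. The last claim follows.

(b) For $v\in T(z)$ we have $\langle v-v^*,z-z^*\rangle\ge0$ and $\langle v-v^*,v^*\rangle\ge0$. Maximality of $T$ gives the first claim.

Thus, for every $\tau\ge0$, the vector $y^*-\tau q^*\ge0$ is a Lagrange multiplier of $\min\{f_0(x)-\langle p^*,x\rangle:g(x)+q^*\le0\}$. The optimal value of this program is therefore a lower bound for

$$f_0(x)-\langle p^*,x\rangle+\langle y^*-\tau q^*,g(x)+q^*\rangle .$$

Letting $\tau\to\infty$ gives $-q^*\ge0$ and $\|q^*\|^2\le\langle-q^*,g(x)\rangle$. Hence $\|q^*\|\le\|g(x)^+\|$ for all $x$. Since $0\le g(x^*)^+\le-q^*$, the remaining claims follow. □

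### 2.2 The re-SQP and re-SQCQP methods on infeasible programs

Write $T=F+B$, where $F(x,y)=(\nabla f_0(x)+\nabla g(x)y,\,-g(x))$ and $B$ is the normal cone operator of $\mathbb R^n\times\mathbb R^m_+$. Both methods use a model $\mathcal A_z$ of $F$. For re-SQP it is the linearization of $F$ at $(x,y^+)$. For re-SQCQP it is obtained by replacing each $f_i$ with its second-order Taylor polynomial at $x$.

Given $0<\sigma_\ell<\sigma_u<1$, iteration $k$ finds $\lambda_k>0$ and $\tilde z_k$ such that

$$u_k:=\frac{z_{k-1}-\tilde z_k}{\lambda_k}\in(\mathcal A_{z_{k-1}}+B)(\tilde z_k),\qquad \sigma_\ell\le\lambda_k\phi_{z_{k-1}}(\|\tilde z_k-z_{k-1}\|)\le\sigma_u. \tag{6}$$

It then sets $v_k=u_k+F(\tilde z_k)-\mathcal A_{z_{k-1}}(\tilde z_k)\in T(\tilde z_k)$ and $z_k=z_{k-1}-\lambda_kv_k$. Here

$$\phi_z(t)=\tfrac12\big(L_0+\langle L_g,y^+\rangle+3\theta(x)\big)t+\tfrac23\|L_g\|t^2,$$

where $\theta(x)=(\sum_{i\ge1}\|\nabla^2f_i(x)\|^2)^{1/2}$ for re-SQP and $\theta\equiv0$ for re-SQCQP.

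**Theorem 2.2.** *Run either method from $z_0$ on an infeasible program whose closest feasible problem has a KKT pair $z^*$ with $\|z^*-z_0\|\le D$. Then*

$$\min_{i\le k}\|v_i-v^*\|=\mathcal O(k^{-1/6}),$$

*with a constant depending only on $\sigma_\ell,\sigma_u$ and upper bounds for $L_0,L,D,\|s^*\|,\theta(x_0)$. Conversely, for every $\rho>0$ there is such a program, with these five quantities at most $1$, on which $\|v_k-v^*\|\le\rho$ requires $k=\Omega(\rho^{-6})$.*

*Proof.* By Lemma 2.1(a), $v^*=(0,-s^*)\in T(z^*)$.

We first note that the model error is proportional to the primal displacement. Let $z'=(x',y')$ with $y'\ge0$, and put $t=\|z'-z\|$ and $\xi=\|x'-x\|$. By (4), as in [1, Lemmas 5.5 and 5.11], the two components of $F(z')-\mathcal A_z(z')$ have norms at most

$$\tfrac12(L_0+\langle L_g,y'\rangle)\xi^2+\theta(x)t\xi\qquad\text{and}\qquad\tfrac12\theta(x)\xi^2+\tfrac16\|L_g\|\xi^3 .$$

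Their sum is at most $\phi_z(t)\xi$. Put $\tau_k=\lambda_k\|u_k-v^*\|$. Since the first component of $v^*$ is zero, the primal displacement at iteration $k$ is at most $\tau_k$. Thus (6) gives $\lambda_k\|v_k-u_k\|\le\sigma_u\tau_k$.

Let $\Lambda_k=\sum_{i\le k}\lambda_i$ and $w_k=z_k+\Lambda_kv^*$. Expanding the squares gives

$$\|w_{k-1}-z^*\|^2-\|w_k-z^*\|^2=\tau_k^2-\lambda_k^2\|v_k-u_k\|^2+2\lambda_k\langle v_k-v^*,\tilde z_k-(z^*-\Lambda_kv^*)\rangle .$$

The last term is nonnegative by Lemma 2.1(b). Hence $\|w_k-z^*\|\le D$ and $\sum_k\tau_k^2\le D^2/(1-\sigma_u^2)$.

It follows that $\|x_i-x_0\|\le2D$ and $\|y_i\|=\mathcal O(1+\Lambda_i)$. Also, $\theta$ is $L$-Lipschitz and $\|\tilde z_i-z_{i-1}\|\le\lambda_i\|s^*\|+\tau_i$. By averaging, some $i\le k$ satisfies both $\lambda_i\le2\Lambda_k/k$ and $\tau_i=\mathcal O(k^{-1/2})$. For this index, (6) yields

$$\sigma_\ell\le\mathcal O(1)\,(1+\Lambda_k)\,\frac{\Lambda_k}{k}\Big(\frac{\Lambda_k}{k}+\frac1{\sqrt k}\Big).$$

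Therefore $\Lambda_k=\Omega(k^{2/3})$, and

$$\min_{i\le k}\|v_i-v^*\|\le\frac{2}{\Lambda_k}\sum_{i\le k}\tau_i=\mathcal O(k^{1/2-2/3}).$$

For the converse, write $x=(\xi_1,\xi_2)$ and $y=(\eta_1,\eta_2)$, start at $z_0=0$, and take

$$f_0=2\rho\,\xi_2,\qquad f_1=1+|\xi_1|^3/6,\qquad f_2=-2\rho\,\xi_2 .$$

Here $L_0=0$, $L_g=s^*=(1,0)$, $x^*=0$ and $y^*=(0,1)$. By induction, the iterates have $\xi_1=0$ and $\eta_1=\Lambda_k$, and the model error vanishes. Iteration $k$ rotates $(\xi_2,\eta_2-1)$ and divides its norm by $(1+4\rho^2\lambda_k^2)^{1/2}$, so $\eta_2$ stays nonnegative. Thus

$$\|v_k-v^*\|=2\rho\prod_{i\le k}(1+4\rho^2\lambda_i^2)^{-1/2}.$$

The step has length at least $\lambda_k$, so (6) implies $\lambda_k^2\Lambda_k\le2$. Consequently $\Lambda_k^{3/2}-\Lambda_{k-1}^{3/2}\le3$ and

$$\sum_{i\le k}\lambda_i^2\le\sqrt2\sum_{i\le k}\lambda_i\Lambda_i^{-1/2}\le2\sqrt{2\Lambda_k}=\mathcal O(k^{1/3}).$$

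Since $\|v_k-v^*\|\le\rho$ requires $4\rho^2\sum_{i\le k}\lambda_i^2\ge\log4$, the claim follows. □

## 3 An accelerated SQCQP scheme for penalty functions

Let $f$ be convex with an $L_f$-Lipschitz Hessian, and let $s\in\mathbb R^m$, $\beta>0$ and $M\ge L_f+\beta L$. In this section we minimize

$$\Phi(x):=f(x)+\beta\|(g(x)-s)^+\|=\max_{y\in\mathcal Y}\ell(x,y),$$

where $\ell(x,y)=f(x)+\langle y,g(x)-s\rangle$ and $\mathcal Y=\{y\ge0:\|y\|\le\beta\}$. For $y\in\mathcal Y$, the function $\ell(\cdot,y)$ is convex with an $M$-Lipschitz Hessian. Define $\Phi_{\bar x}$ and $\ell_{\bar x}$ by replacing $f,g$ with $f_{\bar x},g_{\bar x}$.

The *SQCQP step at $(\bar x,\lambda)$* computes

$$\tilde x=\operatorname{argmin}\Big\{\Phi_{\bar x}(x)+\frac{\|x-\bar x\|^2}{2\lambda}\ :\ \|x-\bar x\|\le\frac1{2\lambda M}\Big\}. \tag{7}$$

This is a convex quadratic program with penalized quadratic constraints and a trust region, and it can be written as a second-order cone program. Its multipliers provide a maximizer $\tilde y$ of $\ell_{\bar x}(\tilde x,\cdot)$ over $\mathcal Y$ and a number $\omega\in(0,1]$ such that

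$$\omega\lambda\nabla_x\ell_{\bar x}(\tilde x,\tilde y)+\tilde x-\bar x=0. \tag{8}$$

Moreover, $\omega=1$ unless the constraint in (7) is active. The step returns $\tilde x,\tilde y,\omega$ and $u=\nabla_x\ell(\tilde x,\tilde y)$. It uses two evaluations.

**Lemma 3.1.** *With $e=\tilde x-\bar x$, we have $\|u\|\le5\|e\|/(4\omega\lambda)$ and*

$$\Phi(x)\ge\Phi(\tilde x)+\langle u,x-\bar x\rangle+\frac{\omega\lambda}2\|u\|^2+\frac{\|e\|^2}{4\omega\lambda}\qquad\forall x. \tag{9}$$

*Proof.* Since $\omega\lambda M\|e\|\le1/2$, relations (4) and (8) give $\|\omega\lambda u+e\|\le\|e\|/4$. This proves the first claim. Squaring it gives

$$-\langle u,e\rangle\ge\frac{\omega\lambda}2\|u\|^2+\frac{15\|e\|^2}{32\,\omega\lambda}.$$

Using (4) twice and $\Phi_{\bar x}(\tilde x)=\ell_{\bar x}(\tilde x,\tilde y)$, we also get

$$\Phi(\tilde x)-\ell(\tilde x,\tilde y)\le\frac M3\|e\|^3\le\frac{\|e\|^2}{6\omega\lambda}.$$

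Insert both estimates into $\Phi(x)\ge\ell(x,\tilde y)\ge\ell(\tilde x,\tilde y)+\langle u,x-\bar x\rangle-\langle u,e\rangle$. □

**Accelerated SQCQP scheme:**

(0) Let a point $x$ and scalars $d,\varepsilon>0$ be given. Set $w=x$, $A=0$ and $t=1$.

(1) Set
$$a=\frac{t^{5/2}}{Md},\qquad A'=A+a,\qquad\lambda=\frac{a^2}{A'},\qquad\bar x=\frac{Ax+aw}{A'},$$
and perform the SQCQP step at $(\bar x,\lambda)$.

(2) Replace $(A,x,w,t)$ with
$$A_+=A+\omega a,\qquad x_+=\frac{(1-\omega)Ax+\omega A'\tilde x}{A_+},\qquad w_+=w-\omega au,\qquad t_+=t+\omega .$$

(3) If $2A\varepsilon\ge d^2$, output $x$. Otherwise go to step 1.

**end**

The update of $w$ is an extragradient step. The factor $\omega$ takes the place of a stepsize search, so each iteration solves one subproblem.

**Proposition 3.2.** *If $\Phi$ has a minimizer within distance $d$ of the initial point, then the scheme outputs $x$ with $\Phi(x)-\min\Phi\le\varepsilon$ after $\mathcal O\big(1+(Md^3/\varepsilon)^{2/7}\big)$ iterations.*

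*Proof.* Let $x^\sharp$ be that minimizer and put

$$E=A\big(\Phi(x)-\Phi(x^\sharp)\big)+\tfrac12\|w-x^\sharp\|^2 .$$

Add (9) at $x$ and at $x^\sharp$, with weights $\omega A$ and $\omega a$. The terms involving $u$ sum to

$$\omega a\langle u,x^\sharp-w\rangle+\tfrac12\omega^2a^2\|u\|^2=\tfrac12\|w_+-x^\sharp\|^2-\tfrac12\|w-x^\sharp\|^2 .$$

By convexity, $A_+\Phi(x_+)\le(1-\omega)A\Phi(x)+\omega A'\Phi(\tilde x)$. Hence

$$E_++\frac{A'\|e\|^2}{4\lambda}\le E. \tag{10}$$

In particular $E\le d^2/2$ throughout, which proves the accuracy claim.

To count iterations, note that $t_+^{7/2}-t^{7/2}\le\frac72\omega(2t)^{5/2}\le20\,\omega t^{5/2}$. Summing gives

$$A\ge\frac{t^{7/2}-1}{20Md},\qquad A'\ge\frac{t^{7/2}}{20Md}. \tag{11}$$

Let $t_k$ be the value of $t$ after $k$ iterations. At most $t_k$ of these iterations have $\omega=1$. In each of the others $\|e\|=1/(2\lambda M)$, so by (10) and (11) the quantity $E$ decreases by at least

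$$\frac{(A')^4}{16M^2a^6}\ge\frac{d^2}{16\cdot20^4\,t_k}.$$

Thus $k=\mathcal O(t_k)$. As long as the test in step 3 fails, (11) gives $t_k^{7/2}\le1+10Md^3/\varepsilon$. □

## 4 Application to convex programming

We first treat programs satisfying P.1–P.3, and then programs that may be unbounded.

### 4.1 A two-phase method

Phase I estimates $s^*$. Phase II minimizes a regularized penalty function for the constraints shifted by this estimate.

**Two-phase SQCQP method:**

(0) Set $\eta=\rho/16$.

(1) (Phase I) Apply the accelerated scheme to $\|g(\cdot)^+\|$ from $x_0$, with $M=L$, $d=D$ and $\varepsilon=\eta^2/(2V+\eta)$. Set $s=g(x)^+$ at its output $x$.

(2) (Phase II) Set $\mu=\rho/(24R)$, $M=L_0+16LY+\eta/R^2$, $r=\sqrt{\eta/M}$ and
$$\Phi(x)=f_0(x)+\tfrac\mu2\|x-x_0\|^2+16Y\|(g(x)-s)^+\| .$$

(3) For $j=0,1,\dots$, apply the scheme to $\Phi$ with $d_j=12R/2^j$ and $\varepsilon_j=\mu d_j^2/8$. The first run starts at $x_0$, and each later run starts at the preceding output. Let $\bar x$ be the output of the first run with $\varepsilon_j\le\eta r$.

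(4) Perform the SQCQP step at $(\bar x,1/(2Mr))$. Output $z=(\tilde x,\tilde y)$ and $v=(p,q)$, where
$$p=\nabla f_0(\tilde x)+\nabla g(\tilde x)\tilde y,\qquad q=-g(\tilde x)-\big(s-g_{\bar x}(\tilde x)\big)^+ .$$

**end**

**Theorem 4.1.** *Assume P.1–P.3. Then $v^*=(0,-s^*)$, and the two-phase method outputs a $\rho$-solution satisfying $|f_0(\tilde x)-f_0(\hat x)|\le2\rho Y$. It uses at most $C(1+Q^{2/7})$ evaluations and subproblems, where $C$ is an absolute constant.*

*Proof.* By Proposition 3.2 and (5), Phase I gives $\|s-s^*\|^2\le\varepsilon(2V+\varepsilon)\le\eta^2$. Its cost is

$$\mathcal O\Big(1+\big(LD^3(V+\rho)/\rho^2\big)^{2/7}\Big),$$

which is $\mathcal O(1+Q^{2/7})$ because $D\le R\le Y$.

We next locate the approximate minimizers of $\Phi$. The function $\pi(x)=\|(g(x)-s^*)^+\|$ is convex and vanishes at $\hat x$. If $\pi(x)>\rho$, then $\hat x+(\rho/\pi(x))(x-\hat x)\in X_\rho$. Hence P.2 and the convexity of $f_0$ give, for every $x$,

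$$f_0(x)\ge f_0(\hat x)-Y\max\{\rho,\pi(x)\}\ge f_0(\hat x)-\rho Y-Y\|(g(x)-s)^+\| .$$

Also, $\Phi(\hat x)\le f_0(\hat x)+\mu D^2/2+16Y\eta\le f_0(\hat x)+\frac32\rho Y$. Thus every $x$ with $\Phi(x)\le\min\Phi+\rho Y/2$ satisfies $f_0(x)\le f_0(\hat x)+2\rho Y$ and

$$15Y\|(g(x)-s)^+\|+\tfrac\mu2\|x-x_0\|^2\le3\rho Y. \tag{12}$$

For such $x$ we conclude that

$$\|(g(x)-s)^+\|\le\rho/5,\qquad x\in X_\rho,\qquad\|x-x_0\|\le12R. \tag{13}$$

The last bound follows from (12) if $R=Y$, and from P.3 otherwise.

In particular, the minimizer of $\Phi$ is within $d_0$ of $x_0$. By $\mu$-strong convexity, run $j$ ends within $d_{j+1}$ of it, so Proposition 3.2 applies to every run. Run $j$ costs $\mathcal O(1+(2^{-j}MR^2/\rho)^{2/7})$. There are $\mathcal O(1+\log(R/r))$ runs, and $R/r=(MR^2/\eta)^{1/2}\ge1$. The total is $\mathcal O(1+Q_1^{2/7})$.

Consider step 4. Inequality (9) at $x=\bar x$ gives $\Phi(\tilde x)\le\Phi(\bar x)$ and $\|e\|^2/(4\omega\lambda)\le\eta r$. Since $\eta r\le\rho Y/2$, the bounds (13) hold at $\tilde x$. Together with P.2, we also obtain the stated bound on $f_0(\tilde x)$.

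If $\|e\|=r$, then $\|e\|/(\omega\lambda)\le4\eta$. Otherwise $\omega=1$ and $\|e\|/\lambda\le2Mr^2=2\eta$. In both cases Lemma 3.1 gives $\|u\|\le5\eta$, so

$$\|p\|=\|u-\mu(\tilde x-x_0)\|\le5\eta+\rho/2=13\rho/16 .$$

By (4), $\|g(\tilde x)-g_{\bar x}(\tilde x)\|\le Lr^3/6\le Mr^2/6=\eta/6$. The identity

$$q+s^*=\big(g_{\bar x}(\tilde x)-g(\tilde x)\big)+(s^*-s)-\big(g_{\bar x}(\tilde x)-s\big)^+$$

and (13) then give $\|q+s^*\|\le\frac43\eta+\rho/5<0.3\rho$. Hence $\|v-(0,-s^*)\|\le\rho$.

Since $\tilde y$ maximizes $\langle y,g_{\bar x}(\tilde x)-s\rangle$ over $\mathcal Y$, it vanishes in every component where $g_{\bar x}(\tilde x)-s$ is negative. Thus (2) holds, that is, $v\in T(z)$.

Finally, P.1–P.3 remain valid for any $\rho'<\rho$ if $R$ and $Y$ are both replaced with $\rho Y/\rho'$. So $(0,-s^*)$ is in the closure of the range of $T$, and it equals $v^*$ by Lemma 2.1(a). □

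Two remarks clarify the origin of $Q_2$. First, by Proposition 3.2, the number $\|s^*\|$ can be estimated to accuracy $\rho$ with only $\mathcal O(1+(LD^3/\rho)^{2/7})$ evaluations. Second, if $m=1$, this number determines $s^*$. Phase I can then be run with $\varepsilon=\eta$, and $Q_2$ disappears.

### 4.2 Unbounded programs

The first component of $v^*$ may be nonzero when the closest feasible problem is unbounded below. The next result allows this.

**Theorem 4.2.** *Suppose that $v^*=(p^*,q^*)\in T(z^*)$ with $\|z^*-z_0\|\le D$ and $\|q^*\|\le V$. Let $\rho_0=\|(\nabla f_0(x_0),g(x_0)^+)\|$, and define $Q$ with $R=Y=D$. Then a $\rho$-solution can be computed with*

$$\mathcal O\big(\log(2+\rho_0/\rho)+Q^{2/7}\big)$$

*evaluations.*

*Proof.* By Lemma 2.1(b), P.1 holds and $q^*=-s^*$. Run Phase I once, with tolerance $\rho$.

Suppose that $\rho'\ge\rho$ and that a vector $\bar p$ with $\|\bar p-p^*\|\le2\rho'$ is known. Consider Phase II with tolerance $\rho'$, so that $\mu=\rho'/(24D)$. With $x_0'=x_0-p^*/\mu$,

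$$f_0(x)+\tfrac\mu2\|x-x_0\|^2=f_0(x)-\langle p^*,x\rangle+\tfrac\mu2\|x-x_0'\|^2+\text{const}.$$

Up to a constant, $\Phi$ is therefore the Phase II function for the objective $f_0-\langle p^*,\cdot\rangle$ and the starting point $x_0'$.

By Lemma 2.1(b), the point $\hat x=x^*-p^*/\mu$ solves the closest feasible problem for this objective, and $y^*$ is a multiplier for that problem. Since $\|\hat x-x_0'\|\le D$ and $\|y^*\|\le D$, the modified program satisfies P.1–P.3. By (13), the minimizer of $\Phi$ is within $12D$ of $x_0'$, and hence within $60D$ of the known point $x_0-\bar p/\mu$.

Start step 3 at that point, with $d_j=60D/2^j$. The proof of Theorem 4.1, applied to the modified program, shows that step 4 yields a $\rho'$-solution of (1). The cost is $\mathcal O\big(1+((L_0+LD)D^2/\rho')^{2/7}\big)$.

Since $(\nabla f_0(x_0),-g(x_0)^+)\in T(z_0)$, we have $\|p^*\|\le\rho_0$. We may thus begin with $\bar p=0$ and $\rho'=2^J\rho$, where $J\ge0$ is the least integer with $2^{J+1}\rho\ge\rho_0$. Halve $\rho'$ until it equals $\rho$, using each output $p$ as the next $\bar p$. Summing the costs proves the theorem. □

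## 5 Lower complexity bounds

An algorithm chooses its evaluation points and its output as measurable functions of the earlier answers and a random seed. It may evaluate anywhere and perform unlimited computation. We take $x_0=0$.

The following lemma, proved in the Appendix, gives two functions that are hard to distinguish although their partial minima have opposite slopes.

**Lemma 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge1$ be an integer and $\gamma=c_0N^{-7/2}$. There are a dimension $n$, a number $0\le\kappa\le\gamma/32$, and a random pair of convex functions $h_\pm:\mathbb R^{n-1}\times\mathbb R\to\mathbb R$ with $1$-Lipschitz Hessians such that:*

*(a) $h_\pm(0,0)=0$ and $h_\pm(w,t)\ge\mp\gamma t-\kappa$. For $|t|\le1/8$, equality holds at some $w$ with $\|w\|\le|t|+1/32$.*

*(b) For any algorithm making at most $N$ evaluations, the following holds with probability at least $9/10$. Its runs on $h_+$ and $h_-$, with the same seed, receive identical answers, and $\|\nabla_wh_+\|\ge\gamma$ at all its evaluation points in the unit ball.*

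**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following holds for all admissible $L_0,L,V,D,R,Y,\rho$. Suppose that an algorithm returns a $\rho$-solution with probability at least $2/3$ on every program with $m=3$ satisfying P.1–P.3, in every dimension. Then its worst-case number of evaluations is at least $cQ^{2/7}-1$.*

*Proof.* Suppose that the algorithm makes at most $N-1$ evaluations, and apply Lemma 5.1. We show that $Q_1<16/\gamma$, and that $Q_2<100/\gamma$ when $V\ge5\rho$. Since $Q_2\le5Q_1$ when $V<5\rho$, this gives $Q\le116N^{7/2}/c_0$ and proves the theorem.

*Infeasible instances.* Assume $V\ge5\rho$ and $Q_2\ge100/\gamma$. Put

$$\epsilon=\frac{100\rho^2}{VD},\qquad b=\frac{40\rho}D,\qquad\alpha=\frac{\epsilon}{\gamma D^2},\qquad\Gamma=\frac{8\max\{1,\rho\}}{D^2}.$$

Then $\alpha\le L$ and $2\epsilon\le b$. For $x=(w,t)$ and each sign, define

$$f_1=V+\alpha D^3\big(h_\pm(x/D)+\kappa\big)-\epsilon t,\qquad f_2=bt,\qquad f_3=\Gamma\big(\|x\|^2-D^2/4\big),\qquad f_0=-\tfrac D2f_2 .$$

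The Hessian of $f_1$ is $\alpha$-Lipschitz, and the other Hessians are constant. By Lemma 5.1(a), $f_1\ge V$ for the minus sign and $f_1\ge V-2\epsilon t$ for the plus sign. For each $|t|\le D/8$, equality is attained at a point of norm less than $D/2$.

For the minus sign, it follows that $s^*=(V,0,0)$, attained at a point $\hat x$ with $t=0$. For the plus sign,

$$\|g(x)^+\|^2\ge\big((V-2\epsilon t)^+\big)^2+\big((bt)^+\big)^2 .$$

The right side is minimized at $\hat t=2\epsilon V/(4\epsilon^2+b^2)\in[D/16,D/8]$. Its minimum is attained by the left side at a point $\hat x$ with $t=\hat t$. Hence $\|s^*\|\le V$ and $s_2^*=b\hat t\ge5\rho/2$.

For both signs, $\hat x$ and $y^*=(0,D/2,0)$ form a KKT pair of the closest feasible problem, of norm at most $D$. Moreover, $f_3$ forces $X_\rho\subset B(0,D)$. So P.1–P.3 hold, and $v^*=(0,-s^*)$.

The two values of $s_2^*$ differ by more than $2\rho$, so no output is correct for both signs. Yet both runs succeed with probability at least $1/3$, and they have the same output with probability at least $9/10$. This is a contradiction.

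*Feasible instances.* Assume $Q_1\ge16/\gamma$. Choose $\alpha_0\in[0,L_0]$ and $\alpha_1\in[0,L]$ with $(\alpha_0+Y\alpha_1)\gamma R^2=16\rho$. Put $H(w)=R^3h_+(w/R,0)$ and $\Gamma=8\max\{1,\rho\}/R^2$, and define

$$f_0=\alpha_0H(w)-\frac{4\rho Y}Rt,\qquad f_1=\alpha_1H(w)+\frac{12\rho}Rt,$$

$$f_2=\Gamma\big(\|w\|^2-R^2/4\big),\qquad f_3=\Gamma\big(t^2-R^2/4\big).$$

The point $\hat x=0$ is feasible, and $X_{\max\{1,\rho\}}\subset B(0,R)$. Since $H\ge-\gamma R^3/32$, we have $\alpha_1H\ge-\rho/2$ and $\alpha_0H\ge-\rho Y/2$. On $X_\rho$ this gives first $t\le R/8$ and then $f_0\ge-\rho Y$. So P.1–P.3 hold, and $v^*=0$.

Let $((w,t),y)$, with residual $(p,q)$, be a $\rho$-solution. By (2), $(w,t)\in X_\rho$, and $y_i>0$ implies $f_i\ge-\rho$. Thus $y_3>0$ implies $|t|\ge R/4$ and hence $t<0$. The $t$-component of $p$ therefore gives

$$-\rho\le-\frac{4\rho Y}R+\frac{12\rho}Ry_1 ,$$

so $y_1\ge Y/4$. The $w$-component of $p$ is $\alpha\nabla H(w)+\nu w$, where

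$$\alpha=\alpha_0+y_1\alpha_1\ge\frac{4\rho}{\gamma R^2},\qquad\nu=2\Gamma y_2 .$$

By convexity, $\langle\nabla H(w),w\rangle\ge H(w)\ge-\gamma R^3/32$. If $\nu>0$, then $\|w\|\ge R/4$, and taking the inner product with $w$ gives $\nu\|w\|\le\rho+\alpha\gamma R^2/8$. This bound is trivial if $\nu=0$. Consequently,

$$\|\nabla H(w)\|\le\frac{2\rho}\alpha+\frac{\gamma R^2}8<\gamma R^2 .$$

Regard the output as an $N$-th evaluation point. By Lemma 5.1(b), the algorithm succeeds with probability at most $1/10$, again a contradiction. □

When $R=Y$, the constraint $f_3$ can be omitted from the infeasible instances. One nonlinear constraint and one affine constraint thus suffice to force the term $Q_2$. The feasible instances do have multipliers, and their difficulty comes from the size of those multipliers.

**Corollary 5.3.** *Fix $L_0,V\ge0$ and $L,D,\Delta>0$. Consider the programs, of arbitrary dimensions, that satisfy P.1 and one of the conditions (a)–(c) of Section 1. As $\rho\to0$, the deterministic and randomized evaluation complexities of finding a $\rho$-solution have exactly the orders in the table. In case (a) with $V>0$, computing the optimal value of the closest feasible problem to accuracy $\varepsilon$ has complexity $\Theta(\varepsilon^{-4/7})$.*

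*Proof.* For the upper bounds, apply Theorem 4.1 with small $\rho$ and

$$(R,Y)=(D,D),\qquad(D,\Delta/\rho),\qquad(\Delta/\rho,\Delta/\rho),$$

respectively. In case (a), take $\hat x=x^*$. Then P.2 follows from $f_0(x)\ge f_0(x^*)-\langle y^*,g(x)-s^*\rangle$, and $f_0(\tilde x)$ is within $2\rho D$ of the optimal value.

For the lower bounds, we check that the instances of Theorem 5.2 lie in the stated classes. The infeasible instances satisfy (a). Their optimal values $-Ds_2^*/2$ differ by at least $5\rho D/4$, so the same argument rules out estimating the optimal value to accuracy $\rho D/2$.

A feasible instance has a KKT pair in which $w$ minimizes $H$, $\|w\|\le R/32$, $f_1=0$, $0\le t\le R/24$ and $y=(Y/3,0,0)$. It therefore satisfies (a) when $R=Y=D$. It also has $X_1\subset B(0,R)$ and $f_0\ge-5\rho Y$ on $X_1$. With $Y=\Delta/(5\rho)$, it satisfies (b) when $R=D$ and (c) when $R=Y$. Substituting these values into (3) completes the proof. □

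## A Appendix

The construction below uses a cubic chain as in [3], with flat zones and random directions as in [16]; see also [10] for randomized higher-order lower bounds. Here the chain can be explored from both ends, and an unknown sign is placed in its middle. We make distant evaluations uninformative by a smoothed maximum. A cutoff serves the same purpose in [19].

*Proof of Lemma 5.1.* Put $K=2N$, $\delta=K^{-3/2}/64$ and $\varphi(u)=\frac13\big((|u|-\delta)^+\big)^3$. Let $a_1,b_1,\dots,a_N,b_N$ be a uniformly random orthonormal family in $\mathbb R^{n-1}$. For $x=(w,t)$ and each sign, set

$$(\xi_1,\dots,\xi_{K+1})=\big(\langle a_1,w\rangle,\dots,\langle a_N,w\rangle,\ \pm\langle b_N,w\rangle,\dots,\pm\langle b_1,w\rangle,\ \pm t/\sqrt K\big),$$

$$\psi_\pm(x)=\sum_{i=1}^K\varphi(\xi_i-\xi_{i+1})-\delta^2\xi_1 .$$

Since $\varphi$ is even, only the middle summand, $i=N$, depends on the sign.

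The map $x\mapsto(\xi_i-\xi_{i+1})_i$ has norm at most $2$. Hence $\psi_\pm$ is convex, its Hessian is $16$-Lipschitz and vanishes at $0$, and

$$\|\nabla\psi_\pm(0)\|\le1,\qquad-\|x\|\le\psi_\pm(x)\le\tfrac83\|x\|^3+\|x\| .$$

These facts remain true if any of the $\varphi$-summands are deleted.

Let $\zeta(x)=50\big((\|x\|-1)^+\big)^3-3$. Fix a smooth convex function $\chi$ with $\chi(u)=u^+$ for $|u|\ge1$. Then $\chi(u)\ge u$ and $0\le\chi'\le1$. Define

$$h_\pm=\big(\zeta+\chi(\psi_\pm-\zeta)\big)/C_0. \tag{14}$$

The map $(u,u')\mapsto u'+\chi(u-u')$ is convex and nondecreasing in each variable, so $h_\pm$ is convex. We have $C_0h_\pm\ge\psi_\pm$, with equality on a neighborhood of the unit ball. On a neighborhood of $\{\|x\|\ge2\}$ we have $C_0h_\pm=\zeta$.

The Hessians of $\psi_\pm$ and $\zeta$ are Lipschitz with absolute constants. On $\{\|x\|\le2\}$, their gradients and Hessians are also bounded by absolute constants. By the chain rule, an absolute constant $C_0$ makes $\nabla^2h_\pm$ $1$-Lipschitz. Put

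$$\gamma=\frac{\delta^2}{C_0\sqrt K},\qquad\kappa=\frac{5K\delta^3}{3C_0}=\frac{5\gamma}{192}.$$

Then $\gamma=c_0N^{-7/2}$ for an absolute constant $c_0$, and $\kappa\le\gamma/32$.

(a) Clearly $h_\pm(0,0)=0$. The function $\varphi(u)-\delta^2u$ has minimum $-\frac53\delta^3$, attained at $u=2\delta$. Since $\xi_1=\sum_i(\xi_i-\xi_{i+1})\pm t/\sqrt K$, we obtain $\psi_\pm/C_0\ge\mp\gamma t-\kappa$. Equality holds when all the differences equal $2\delta$. This occurs at a vector $w$ in the span of the family with $\|w\|\le|t|+2\delta K^{3/2}=|t|+1/32$. For $|t|\le1/8$ the point $(w,t)$ is in the unit ball, where $h_\pm=\psi_\pm/C_0$.

(b) Fix the seed, and extend the algorithm arbitrarily to answers on which it is undefined. Define $h^j$ by (14) after deleting the middle summand and all summands that involve some $a_i$ or $b_i$ with $i>j$. Simulate the algorithm by answering its $j$-th evaluation with $h^j$. The simulated point $x^j=(w^j,t^j)$ then depends only on the vectors $a_i,b_i$ with $i<j$.

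Conditionally on these vectors, each $a_i$ and $b_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n-1-2N$. If $\|x^j\|\le2$, its inner product with $w^j$ has second moment at most $4/(n-1-2N)$. Take $n$ large in terms of $N$ alone. By Chebyshev's inequality and a union bound, with probability at least $9/10$,

$$|\langle a_i,w^j\rangle|<\delta/2\quad\text{and}\quad|\langle b_i,w^j\rangle|<\delta/2\qquad\text{whenever } j\le i\le N\text{ and }\|x^j\|\le2 .$$

On this event, $h_+$, $h_-$ and $h^j$ coincide near $x^j$. Indeed, the deleted summands vanish there if $\|x^j\|\le2$, and otherwise all three functions equal $\zeta/C_0$. By induction on $j$, both true runs coincide with the simulation.

Finally, let $\|x^j\|\le1$. The middle summand vanishes near $x^j$, and the other $\varphi$-summands are constant in the direction $a_1+\dots+a_N$. The derivative of $h_+$ in this direction is therefore $-\delta^2/C_0$. Hence $\|\nabla_wh_+(x^j)\|\ge\delta^2/(C_0\sqrt N)\ge\gamma$. □
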